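# The Coverage Cost of Optimization in Overlapping Batches for Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Batch confidence intervals on an optimality gap are built from estimators that are never smaller than their nonoptimized counterparts. We ask whether optimization can nevertheless lower the coverage probability, and whether the overlap of the batches matters. We consider i.i.d. samples of size $n=km$ with $k$ an integer, batches of size $m$ whose spacing divides $m$, and all problems in which one cost difference obeys a fixed kurtosis bound. For the interval centered at the average of the batch gaps, with critical value $t>1$, we show that the worst-case loss of coverage as $m\to\infty$ is $\exp\{-k/(2(t^2-\kappa))+O(\sqrt{k\log k})\}$ for large $k$. Here $\kappa\in[2/3,1]$ is the classical variance reduction factor of overlapping batch means. The pooled center of the overlapping multiple replications procedure behaves differently. Whenever the batches overlap and $k>t^2+1$, its coverage can be arbitrarily close to $1/2$ on linear programs of high dimension.

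**Keywords:** Overlapping batch means; Stochastic programming; Optimality gap estimation; Coverage probability

## 1 Introduction

Overlapping Batch Means (OBM) [Meketon and Schmeiser, 1984] multiplies the asymptotic variance of a batch variance estimator by a factor $\kappa$. This factor is $1$ for disjoint batches and falls to $2/3$ at maximal overlap [Welch, 1987]. Love and Bayraksan [2015] brought the method to the Multiple Replications Procedure (MRP) of Mak et al. [1999]. They analyze the resulting Overlapping Multiple Replications Procedure (OMRP) by showing that it eventually coincides with a *nonoptimized counterpart*, in which every batch is evaluated at the true optimum. Their argument needs a unique optimum that the sampled problems miss with exponentially small probability. In this paper we ask what happens when the two procedures do not coincide. How much coverage can optimization cost, and does the cost depend on the overlap?

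The problem under study is

$$z^*=\min_{x\in X}\mathbb E f(x,\xi),\tag{SP}$$

and the goal is an upper confidence limit on the gap $\mu=\mathbb Ef(\hat x,\xi)-z^*$ of a fixed candidate $\hat x\in X$. Optimizing over a batch can only raise the gap estimate of that batch, so one might expect it to raise the coverage too. However, raising an unusually low estimate also shrinks the sample variance, and the confidence limit can then fall.

Suppose that the $n=km$ observations are i.i.d., that the spacing of the batches divides the batch size $m$, and that the interval is centered at the average of the batch gaps. We allow every problem in which $f(\hat x,\xi)-f(x^*,\xi)$ obeys a fixed kurtosis bound for one optimal solution $x^*$. Our main result, Theorem 2, shows that for a critical value $t>1$ and large $k$, the worst-case loss of coverage in the limit $m\to\infty$ is

$$\exp\left\{-\frac{k}{2(t^2-\kappa)}+O\big(\sqrt{k\log k}\big)\right\}.\tag{1}$$

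The loss is thus positive, even for MRP, but it is exponentially small whatever the dimension, the feasible set, or the number of optima. The constant that measures the benefit of overlapping also determines its cost. Theorem 1 gives a cruder bound at all sample sizes. Theorem 3 shows that the center matters. With the pooled center of OMRP, overlapping batches and $k>t^2+1$, the coverage can be arbitrarily close to $1/2$.

Earlier results on batching and resampling treat one problem at a time. Mak et al. [1999] justify MRP by a central limit theorem in $k$. Lam and Qian [2018] prove asymptotic validity for bagged optimal values without uniqueness, under nondegeneracy conditions and moment conditions on $\sup_x|f(x,\xi)|$; see also RoyChowdhury and Lam [2026]. Su et al. [2023] calibrate overlapping batch intervals for fixed $n/m$, and He and Lam [2021] expand the coverage error of batching. Both require asymptotically normal batch estimators, which ties and near ties can rule out. Guigues et al. [2017] give nonasymptotic bounds of a different form for convex problems. We know of no earlier determination of the worst-case coverage loss of MRP or of its overlapping version.

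We recall the estimators in §2 and define the coverage loss in §3. The results are proved in §4. We tabulate the exponent in §5 and conclude in §6.

## 2 Background

### 2.1 Overlapping Batches

Successive batches start $\gamma$ observations apart. Throughout, $k=n/m\ge2$ and $q=m/\gamma$ are integers. There are $b=q(k-1)+1$ batches, with index sets

$$I_j=\{\gamma(j-1)+1,\dots,\gamma(j-1)+m\},\qquad j=1,\dots,b.$$

The batches are disjoint when $q=1$ and overlap maximally when $\gamma=1$. The variance reduction factor of Welch [1987] is

$$\kappa=\frac1q\sum_{|i|<q}\Big(1-\frac{|i|}q\Big)^2=\frac23+\frac1{3q^2}.\tag{2}$$

Given batch estimates $y_1,\dots,y_b$, a center $y_0$ and a critical value $t>0$, the upper confidence limit is

$$y_0+t\Big(\frac1{(k-1)b}\sum_{j=1}^b(y_j-y_0)^2\Big)^{1/2}.\tag{3}$$

For level $1-\alpha$, the usual $t$ is the Student quantile with $(k-1)/\kappa$ degrees of freedom. It equals $z_\alpha+O(1/k)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

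### 2.2 Optimality Gap Estimators

The gap estimator of batch $j$ and its nonoptimized counterpart are

$$\bar G_j=\frac1m\sum_{i\in I_j}f(\hat x,\xi^i)-\min_{x\in X}\frac1m\sum_{i\in I_j}f(x,\xi^i),\qquad 
\bar D_j=\frac1m\sum_{i\in I_j}\big[f(\hat x,\xi^i)-f(x^*,\xi^i)\big].$$

Clearly $\bar G_j\ge\bar D_j$. We consider two centers for (3). The *averaged center* is $b^{-1}\sum_j\bar G_j$. The *pooled center* of Love and Bayraksan is

$$\bar{\bar G}=\frac1n\sum_{i=1}^n\frac1{|B(i)|}\sum_{j\in B(i)}\big[f(\hat x,\xi^i)-f(x_j^*,\xi^i)\big],\tag{4}$$

where $B(i)=\{j:i\in I_j\}$ and $x_j^*$ solves the problem of batch $j$. When $q=1$, both centers give MRP.

## 3 Coverage Loss

### 3.1 Definition

Let $U^G$ be the limit (3) computed from the $\bar G_j$ and their average. Let $U^D$ be the same limit computed from the $\bar D_j$ and their average. The *coverage loss* is

$$\ell=\mathbb P\{U^G<\mu\}-\mathbb P\{U^D<\mu\}.$$

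The second term is the miss probability of an ordinary batch interval for a mean, so $\ell$ isolates the effect of optimization. We return to the pooled center in §4.6.

### 3.2 Self-Normalized Form

Let $\sigma^2=\operatorname{Var}(f(\hat x,\xi)-f(x^*,\xi))$. If $\sigma=0$, then $\bar G_j\ge\mu$ a.s. and there is no loss. Otherwise, put

$$Y_j=\sqrt m(\bar G_j-\mu)/\sigma,\qquad Z_j=\sqrt m(\bar D_j-\mu)/\sigma.$$

We view these as functions of the starting points $s_j=(j-1)/q\in S:=[0,k-1]$. Let $\nu$ be the uniform distribution on the starting points, and define

$$\|y\|^2=\int y^2\,d\nu,\qquad \tau=t\sqrt{\frac k{k-1+t^2}},\qquad u(y)=\sqrt k\int y\,d\nu+\tau\|y\|.$$

Squaring in (3), as for Student's statistic [Efron, 1969], gives

$$\{U^G<\mu\}=\{u(Y)<0\},\qquad \{U^D<\mu\}=\{u(Z)<0\}.$$

The function $u$ is convex. For $\|y\|>0$, the Cauchy–Schwarz inequality gives

$$u(y')\ge u(y)+\sqrt k\int g_y\,(y'-y)\,d\nu,\qquad g_y=1+\frac{\tau y}{\sqrt k\,\|y\|}.\tag{5}$$

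Optimization can therefore cause a miss only if $g_Z$ is negative somewhere. A similar domain of monotonicity is known for mean–variance preferences [Maccheroni et al., 2009].

## 4 Theoretical Results

We first bound the loss at all sample sizes. We then pass to a Brownian model and determine the exponent. Finally, we examine the pooled center.

### 4.1 Assumptions

Fix $\beta\ge3$. Let $\mathcal P_\beta$ be the class of problems, each with a candidate $\hat x$ and a designated optimal solution $x^*$, that satisfy the following.

**A1** The observations are i.i.d., and the optimal values of the sampled problems are finite random variables.

**A2** $0<\sigma<\infty$, and $\eta=(f(\hat x,\xi)-f(x^*,\xi)-\mu)/\sigma$ satisfies $\mathbb E\eta^4\le\beta$.

We write $\eta_i$ for the value of $\eta$ at $\xi^i$. Note that $\mathbb EZ_j^4=3+(\mathbb E\eta^4-3)/m\le\beta$.

### 4.2 A Finite-Sample Bound

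**Theorem 1.** *Under A1 and A2, for all $m$, $k$, $q$ and $t\ge1$,*

$$\ell\le e^{-(k-1)/(8\beta)}+512\beta t^4/k.$$

*If also $\mathbb Ee^{r\eta}\le e^{\omega r^2/2}$ for all real $r$, the last term can be replaced by $2k\,e^{-k/(32\omega t^2)}$.*

*Proof.* We have $\tau\le t$. If $\|Z\|\ge1/2$ and $\min_jZ_j\ge-\sqrt k/(2t)$, then $g_Z\ge0$, and (5) gives $u(Y)\ge u(Z)$. It remains to bound the probabilities that these two conditions fail.

Since $b\le qk$,

$$k\|Z\|^2\ge\frac1q\sum_{j=1}^q\ \sum_{i=0}^{k-2}Z_{j+iq}^2.\tag{6}$$

Each inner sum has independent terms, and $\mathbb Ee^{-rZ_1^2}\le e^{-r+\beta r^2/2}$ for $r>0$. By the inequalities of Markov and Jensen,

$$\mathbb P\{\|Z\|<1/2\}\le\exp\{rk/4-(k-1)(r-\beta r^2/2)\}.$$

Taking $r=1/(2\beta)$ and using $k/4\le(k-1)/2$ gives the first term.

Every batch consists of a final segment of one of the $k$ disjoint batches and an initial segment of the next. So if some $Z_j<-\sqrt k/(2t)$, the $\eta_i$ sum to less than $-\sqrt{mk}/(4t)$ over one such segment. Apply Doob's maximal inequality to the $k$ disjoint batches in both directions. Fourth powers give the bound $2k\beta(4t/\sqrt k)^4$, and exponentials give $2k\,e^{-k/(32\omega t^2)}$. $\square$

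Theorem 1 counts only the samples on which optimization may do harm. To find the exact exponent, we must offset these against the samples on which it helps.

### 4.3 Brownian Counterparts

For $q\in\{1,2,\dots,\infty\}$, define the worst-case loss

$$\delta(k,q,t)=\limsup_{m\to\infty}\ \sup_{\mathcal P_\beta}\ \ell.$$

For finite $q$, the limit runs over multiples of $q$. The case $q=\infty$ means $\gamma=1$, and then $\kappa=2/3$. The supremum is taken first, so the worst problem may depend on $m$.

Fix $1<t_0<t_1$ and let $t\in[t_0,t_1]$. Through §4.5, the positive constants $c,C,C_1,\dots$ depend only on $t_0$ and $t_1$, and $k$ is larger than such a constant. In particular, $\tau=t+O(1/k)$ and $\tau\ge1+c$.

Let $W$ be a standard Brownian motion on $[0,k]$, and let $Z(s)=W(s+1)-W(s)$ for $s\in S$. For $q=\infty$, take $\nu$ uniform on $S$. A starting point $s$ always lies in the support of $\nu$. We distinguish the center $S_c=[1,k-2]$, the fringe $S_f=S\setminus S_c$, and the set $J=[1,k/2]$.

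Put $\theta=1/(k-1+1/q)$, so that $1/k\le\theta\le1/(k-1)$. Then $\nu(S_f)=2\theta$ and $\nu(J)\ge1/3$. For almost every $r$,

$$\nu([r-1,r])\le\theta,\quad\text{with equality if }r\in[1,k-1].\tag{7}$$

The covariance of $Z(s)$ and $Z(s')$ is $\rho_s(s')=(1-|s-s'|)_+$. By (2),

$$\int\rho_s\,d\nu\le\theta,\qquad\|\rho_s\|^2\le\kappa\theta,\quad\text{with equality if }s\in S_c.\tag{8}$$

This is where $\kappa$ enters. If a center batch falls to $-w\sqrt k$, it pulls its neighbors down with it, and $\|Z\|$ becomes about $\sqrt{1+\kappa w^2}$. The derivative $g_Z$ in (5) then changes sign near

$$w_*=(\tau^2-\kappa)^{-1/2}.$$

A fall of this depth has probability about $e^{-kw_*^2/2}$, which suggests (1). The lemmas below make this rigorous.

Let $\mathbb P_{s,z}$ be the law of $W$ given $Z(s)=z$. Put $H(y)=\max_S|y|/\sqrt k$ and $\epsilon=C_*\sqrt{(\log k)/k}$, where $C_*\ge10$ is a sufficiently large absolute constant. For $i=1,2,3$, define the sets of typical paths

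$$\mathcal T_i(s,z)=\Big\{y\in C(S):\ H(y)\le\frac{|z|}{\sqrt k}+i\epsilon,\ \ \Big|\|y\|-\sqrt{1+z^2\|\rho_s\|^2}\Big|\le i\epsilon\Big\}.$$

We use Gaussian concentration [Ledoux, 2001]. If $\Psi$ is a $K$-Lipschitz function of Gaussian white noise, then $\operatorname{Var}\Psi\le K^2$ and $\mathbb P\{\Psi-\mathbb E\Psi\ge r\}\le e^{-r^2/(2K^2)}$ for $r\ge0$.

**Lemma 1.** *The following hold for every $q$.*

*(i) $\mathbb P\{\max_S|Z|\ge r\}\le k\,e^{-(r-C_0)^2/2}$ for $r\ge C_0:=\mathbb E\max_{[0,1]}|Z|$.*

*(ii) $\mathbb P\{\|Z\|\le1/k\}\le k^{-k/2}$.*

*(iii) $\mathbb P_{s,z}\{Z\notin\mathcal T_1(s,z)\}\le k^{-10}$ for all $s$ and $z$.*

*Proof.* (i) The maximum of $|Z|$ over a unit interval is $1$-Lipschitz and has mean $C_0$. Take a union bound.

(ii) Inequality (6) still holds, with an integral in place of the outer average when $q=\infty$. The inner sums are now $\chi^2_{k-1}$ variables. Jensen's inequality gives $\mathbb Ee^{-k^3\|Z\|^2/2}\le(1+k^2)^{-(k-1)/2}$. Hence the probability is at most $e^{k/2}k^{-(k-1)}\le k^{-k/2}$.

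(iii) The law of $Z$ under $\mathbb P_{s,z}$ is that of $Z+z\rho_s-Z(s)\rho_s$ under $\mathbb P$. By (i), $\max|Z|\le C\sqrt{\log k}$ except with probability $k^{-11}$. This gives the bound on $H$, and it shows that $\|Z(s)\rho_s\|\le C\sqrt{\theta\log k}$.

For an absolutely continuous function $h$, the Cauchy–Schwarz inequality and (7) give

$$\|h(\cdot+1)-h(\cdot)\|^2\le\theta\int_0^k h'(r)^2\,dr.$$

So $\|Z+z\rho_s\|$ is $\sqrt\theta$-Lipschitz. Its second moment is $1+z^2\|\rho_s\|^2$, and its mean is therefore within $\sqrt\theta$ of the square root of this number. It is within $C\sqrt{\theta\log k}$ of its mean except with probability $k^{-11}$. $\square$

We also need to control $u(Z)$ on very short intervals. Let $R$ be one of $R_1=[k/8,3k/8]$ and $R_2=[5k/8,7k/8]$, and let $N$ be the standardized increment of $W$ over $R$. Then $W'=W-\mathbb E[W\mid N]$ is independent of $N$, and

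$$Z=Z'+Nv,\qquad v(s)=\frac2{\sqrt k}\,\big|[s,s+1]\cap R\big|,$$

where $Z'(s)=W'(s+1)-W'(s)$. We have $0\le v\le2/\sqrt k$, and $\sqrt k\int v\,d\nu=k\theta/2$ by (7). Consequently,

$$r\mapsto u(Z'+rv)\ \text{ has all its difference quotients in }[1/4,1].\tag{9}$$

If $[s,s+1]$ misses $R$, then $N$ remains standard normal and independent of $W'$ under $\mathbb P_{s,z}$. Every such window misses $R_1$ or $R_2$.

Put $\zeta=\epsilon\sqrt k/2$. Adding $rv$ with $|r|\le\zeta$ changes $H$ and $\|\cdot\|$ by at most $\epsilon$. Both $\mathbb P\{|N|>\zeta\}$ and $\phi(\zeta)$ are at most $k^{-10}$.

**Lemma 2.** *If $[s,s+1]$ misses $R$, then $\mathbb P_{s,z}\{Z'\notin\mathcal T_2(s,z)\}\le2k^{-10}$. For all $s$, $z$ and all intervals $I$,*

$$\mathbb P\{u(Z)\in I\}\le4|I|,\qquad\mathbb P_{s,z}\{u(Z)\in I\}\le4|I|,$$

$$\mathbb P_{s,z}\{u(Z)\in I,\ Z\notin\mathcal T_3(s,z)\}\le12k^{-10}|I|.$$

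*Proof.* If $Z\in\mathcal T_1$ and $|N|\le\zeta$, then $Z'\in\mathcal T_2$. This proves the first claim. For the others, choose $R$ to miss $[s,s+1]$. Given $W'$, the event $u(Z)\in I$ confines $N$ to an interval of length at most $4|I|$, by (9). Finally, $Z\notin\mathcal T_3$ requires either $Z'\notin\mathcal T_2$ or $|N|>\zeta$, and in the second case the density of $N$ is at most $k^{-10}$. $\square$

### 4.4 The Effect of Optimization

We describe the amounts that optimization adds to the batches by a random measure. A finite random measure $\Lambda$ on $S$, defined jointly with $W$, is called *admissible* if there is a finite measure $\lambda$ on $\mathbb R$ such that:

**M1** $\Lambda(ds)\le|Z(s)|\,\nu(ds)$.

**M2** For all measurable $F\ge0$,

$$\mathbb E\int F(s,W)\,\Lambda(ds)=\iint\mathbb E_{s,z}F(s,W)\,\lambda(dz)\,\nu(ds).$$

**M3** For $R=R_2$, the variable $N$ is independent of the pair formed by $W'$ and the restriction of $\Lambda$ to $S_f\cup J$.

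Property M2 reflects two features of the procedure. All batches solve the same problem, and an optimal value does not depend on the order of the observations.

**Lemma 3.** *Fix $k$, $q$, $t$ and $a>0$. Along any sequence of problems in $\mathcal P_\beta$ with $m\to\infty$, we have $\mathbb P\{U^D<\mu\}\to\mathbb P\{u(Z)<0\}$. Moreover, there are a subsequence and an admissible $\Lambda$, with $\lambda$ carried by $[-a,0]$, such that along the subsequence*

$$\limsup\mathbb P\{U^G<\mu\}\le\mathbb P\{\min_SZ\le-a\}+\mathbb P\Big\{u(Z)+\sqrt k\int g_Z\,d\Lambda\le0\Big\}.\tag{10}$$

*Proof.* Let $W_m$ interpolate $m^{-1/2}(\eta_1+\dots+\eta_i)$ linearly at the times $i/m$. By A2 and Donsker's theorem for triangular arrays, $W_m\Rightarrow W$. The uniform distribution $\nu_m$ on the $s_j$ converges weakly to $\nu$. Since $u(Z)$ has no atoms, the first claim follows.

For the finite sample, put

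$$\Delta_j=\min(Y_j-Z_j,|Z_j|)\,\mathbf 1\{-a\le Z_j\le0\}.$$

If all $Z_j\ge-a$, then each $Z_j+\Delta_j$ either equals $Y_j$ or lies in $[0,Y_j]$. In that case, $u(Z+\Delta)\le u(Y)$.

Let $\Lambda_m$ put mass $\Delta_j/b$ at $s_j$, and let $\lambda_m(dz)=\mathbb E[\Delta_1;Z_1\in dz]$. Both measures have mass at most $a$ and live on fixed compact sets. Along a subsequence, $(W_m,\Lambda_m)\Rightarrow(W,\Lambda)$ and $\lambda_m\to\lambda$ weakly. In the limit $\|Z\|>0$ a.s., so (5), the extended continuous mapping theorem and the portmanteau theorem give (10).

Property M1 passes to the limit on integrating nonnegative continuous functions.

For M3, take a continuous cutoff $\psi$ that equals $1$ on $S_f\cup J$ and vanishes wherever $[s,s+1]$ is within distance $1$ of $R_2$. Ignore the two observations at the ends of $R_2$, whose contribution is negligible. Then $\psi\Lambda_m$ and the increments of $W_m$ outside $R_2$ are jointly independent of the increments inside $R_2$. This independence passes to the limit. There the inner increments split into $N$ and an independent Brownian bridge, which proves M3.

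For M2, we use the following result [Billingsley, 1968, Theorem 24.1]. Suppose that the rows of an array have sum $0$ and sum of squares $1$, and that the largest absolute entry tends to $0$. Then the partial sums of a uniformly random permutation of a row converge to a Brownian bridge.

Let $\mathcal F_j$ be generated by the symmetric functions of the observations in batch $j$. Both $Z_j$ and $\Delta_j$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the values $\eta_i$ in the batch are in uniformly random order, and the other observations are still i.i.d. By A2, the sample variance of the batch tends to $1$ and $\max_{i\in I_j}|\eta_i|/\sqrt m$ tends to $0$, both in probability.

Let $F$ be bounded and Lipschitz, and put $F^*(s,z)=\mathbb E_{s,z}F(s,W)$, which is bounded and continuous. Apply the permutation theorem inside the batch and Donsker's theorem outside it. For any choice of $j=j(m)$, this gives

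$$\mathbb E[F(s_j,W_m)\mid\mathcal F_j]-F^*(s_j,Z_j)\to0$$

in probability. The convergence therefore holds in $L^1$, uniformly in $j$. The pairs $(Z_j,\Delta_j)$ are identically distributed and $\Delta_j\le a$, so

$$\mathbb E\int F(s,W_m)\,\Lambda_m(ds)=\iint F^*\,d\lambda_m\,d\nu_m+o(1).$$

Letting $m\to\infty$ gives M2 for these $F$. They determine finite measures, so M2 holds in general. $\square$

The next lemma lets us compare lost and gained coverage. Both estimates are linear in $\lambda$, apart from a negligible term, so they remain useful when $\lambda$ is exponentially small.

**Lemma 4.** *Let $\Lambda$ be admissible, let $\mathcal E\subset C(S)$ be closed, and let $V\subset[-(w_*+1)\sqrt k,0]$ and $S'\subset S$ be Borel sets. Suppose that $\mathcal T_3(s,z)\subset\mathcal E$ for all starting points $s\in S'$ and all $z\in V$.*

*(i) For every $K>0$,*

$$\mathbb P\{Z\notin\mathcal E,\ |u(Z)|\le K\Lambda(S')\}\le8e^{-k^2}+25Kk^2\big(k^{-10}\lambda(V)+\lambda(V^c)\big).$$

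*(ii) If $J\subset S'$, then for either choice of sign,*

$$\mathbb P\{Z\in\mathcal E,\ 0<\pm u(Z)<\Lambda(J)\}\ge c\,\lambda(V).$$

*Proof.* (i) Put $p=k^{-10}\lambda(V)+\lambda(V^c)$, and define a measure on $\mathbb R$ by

$$\pi(I)=\mathbb E[\Lambda(S');\ Z\notin\mathcal E,\ u(Z)\in I].$$

By M2 and Lemmas 1 and 2, it has mass at most $p$ and density at most $12p$. On the event in (i), we have $1\le K\Lambda(S')/|u(Z)|$. The probability of that event is therefore at most

$$\mathbb P\{|u(Z)|\le e^{-k^2}\}+K\int_{|r|>e^{-k^2}}\frac{\pi(dr)}{|r|}\le8e^{-k^2}+K(24k^2+1)p.$$

(ii) Take $R=R_2$. Let $\Omega'$ be the event, determined by $W'$, that

$$\|Z'\|\le C_1,\qquad|u(Z')|\le C_1,\qquad Z'+rv\in\mathcal E\ \text{ for all }|r|\le\zeta.$$

Let $s\in J$ and $z\in V$. For large $C_1$, the first and third conditions hold whenever $Z'\in\mathcal T_2(s,z)$. Under $\mathbb P_{s,z}$, the variable $\sqrt k\int Z'\,d\nu$ is normal. By (7) and (8), its variance is at most $2$ and its mean is at most $2(w_*+1)$ in absolute value. So we can fix $C_1\ge1$ such that $\mathbb P_{s,z}(\Omega')\ge1/2$. Property M2 then gives $\mathbb E[\Lambda(J);\Omega']\ge\lambda(V)/6$.

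On $\Omega'$, property M1 gives $\Lambda(J)\le C_1$, because $Z=Z'$ on $J$. By (9), the root $r_0$ of $u(Z'+rv)=0$ satisfies $|r_0|\le4C_1$. Suppose that

$$0<\pm(N-r_0)<\Lambda(J)/C_1.$$

Then $|N|\le4C_1+1\le\zeta$, and the event in (ii) occurs by (9). By M3, the displayed event has conditional probability at least $\phi(4C_1+1)\Lambda(J)/C_1$ given $W'$ and $\Lambda(J)$. Taking expectations over $\Omega'$ completes the proof. $\square$

### 4.5 The Exponent of the Coverage Loss

**Theorem 2.** *Let $\beta\ge3$ and $1<t_0<t_1$. There are constants $C$ and $k_0$, depending only on $t_0$ and $t_1$, with the following property. For all integers $k\ge k_0$, all $q\in\{1,2,\dots,\infty\}$ and all $t\in[t_0,t_1]$, we have $\delta(k,q,t)>0$ and*

$$\Big|\log\delta(k,q,t)+\frac k{2(t^2-\kappa)}\Big|\le C\sqrt{k\log k}.$$

*The lower bound on $\delta$ already holds for linear programs with one variable and a normal cost.*

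*Proof.* Put $w_\pm=w_*\pm C_2\epsilon$ and

$$\mathcal E_-=\{y:\tau H(y)\le(1-\epsilon)\|y\|\},\qquad\mathcal E_+=\{y:(1+\epsilon)\|y\|\le\tau w_+\}.$$

Let $y\in\mathcal T_3(s,z)$ with $w=|z|/\sqrt k\le w_*+1$. By (8),

$$H(y)\le w+3\epsilon,\qquad 1-3\epsilon\le\|y\|\le\sqrt{1+\kappa w^2}+4\epsilon.$$

If $s\in S_c$, then also $\|y\|\ge\sqrt{1+\kappa w^2}-3\epsilon$. The function $\sqrt{1+\kappa w^2}-\tau w$ vanishes at $w_*$, and its derivative is at most $1-\tau\le-c$. We can therefore fix $C_2$ so large that

$$\mathcal T_3(s,z)\subset\mathcal E_-\quad\text{for }s\in S_c,\ |z|\le w_-\sqrt k,\tag{11}$$

$$\mathcal T_3(s,z)\subset\mathcal E_+\quad\text{for }s\in S,\ |z|\le w_+\sqrt k+1.\tag{12}$$

Note that

$$kw_\pm^2=\frac k{t^2-\kappa}+O\big(\sqrt{k\log k}\big).\tag{13}$$

*Upper bound.* Let $a=w_-\sqrt k$ and $V=[-a,0]$. Apply Lemma 3 to a sequence of problems whose losses tend to $\delta$, and write $L=\sqrt k\int g_Z\,d\Lambda$. Then

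$$\delta\le\mathbb P\{\min Z\le-a\}+\mathbb P\{0<u(Z)\le-L\}-\mathbb P\{0<-u(Z)<L\}.\tag{14}$$

On $\{Z\in\mathcal E_-\}$ we have $g_Z\ge\epsilon$, and so $L\ge\Lambda(J)$. By (11) and Lemma 4(ii), the last probability in (14) is at least $c\lambda(V)$.

We next bound the middle probability. By M2, $|Z(s)|\le a$ for $\Lambda$-almost every $s$, and there $g_Z(s)\ge-C/\|Z\|$. So if $0<u(Z)\le-L$, one of the following holds:

1. $\|Z\|\le1/k$.
2. $\|Z\|<1/2$ and $0<u(Z)\le Ck^{3/2}\Lambda(S)$.
3. $Z\notin\mathcal E_-$ and $0<u(Z)\le C\sqrt k\,\Lambda(S_c)$.
4. $0<u(Z)\le C\sqrt k\,\Lambda(S_f)$.

The first event has probability at most $k^{-k/2}$. For the second, apply Lemma 4(i) with $\mathcal E=\{\|y\|\ge1/2\}$ and $S'=S$. For the third, apply it with $\mathcal E=\mathcal E_-$ and $S'=S_c$. Since $\lambda(V^c)=0$, these two events together have probability at most $16e^{-k^2}+Ck^{-6}\lambda(V)$. By M3, (9) and M2, the fourth has probability at most

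$$C\sqrt k\,\mathbb E\Lambda(S_f)=C\sqrt k\,\nu(S_f)\lambda(V)\le Ck^{-1/2}\lambda(V).$$

For large $k$, the gain $c\lambda(V)$ exceeds the sum of all these multiples of $\lambda(V)$. Lemma 1(i) now gives

$$\delta\le k\,e^{-(a-C_0)^2/2}+2k^{-k/2},$$

and the upper bound follows from (13).

*Lower bound.* Let $a=w_+\sqrt k$. We adapt an example that Bayraksan and Morton [2006] used for the single replication procedure:

$$X=[0,1],\qquad f(x,\xi)=x\xi,\qquad\xi\sim N(a/\sqrt m,1),\qquad\hat x=1.$$

This problem is in $\mathcal P_3$, with $x^*=0$ and $\bar G_j=\max(\bar D_j,0)$. Hence $Y_j=\max(Z_j,-a)$. Put $Y=\max(Z,-a)$ in the Brownian model. Weak convergence gives

$$\delta\ge\mathbb P\{u(Y)<0<u(Z)\}-\mathbb P\{u(Z)<0\le u(Y)\}.\tag{15}$$

The measure $\Lambda=(Y-Z)\nu$ is admissible, with $\lambda(dz)=(-a-z)_+\phi(z)\,dz$. We have $Y=-a$ on its support, and $0<\|Y\|\le\|Z\|$ a.s. Applying (5) with $y=Y$ and $y'=Z$ gives

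$$u(Y)\le u(Z)+\sqrt k\Big(1-\frac{\tau w_+}{\|Z\|}\Big)\Lambda(S).\tag{16}$$

Let $V=[-a-1,-a]$. On $\{Z\in\mathcal E_+\}$, inequality (16) gives $u(Y)\le u(Z)-\Lambda(J)$. By (12) and Lemma 4(ii), the first probability in (15) is at least $c\lambda(V)$.

The second event in (15) forces $Z\notin\mathcal E_+$ and $|u(Z)|\le\sqrt k\,\Lambda(S)$, again by (16). By Lemma 4(i), its probability is at most

$$8e^{-k^2}+25k^{5/2}\big(k^{-10}\lambda(V)+\lambda(V^c)\big).\tag{17}$$

Since $a$ is of order $\sqrt k$,

$$\lambda(V)\ge\int_0^{1/a}r\phi(a+r)\,dr\ge\frac{c\,\phi(a)}k,\qquad\lambda(V^c)\le\phi(a+1)\le e^{-a}\phi(a).$$

Thus (17) is $o(\lambda(V))$, and $\delta\ge c\,\phi(a)/k$. The lower bound follows from (13). $\square$

If the nonoptimized interval is calibrated to its Brownian limit, as in the OB-II intervals of Su et al. [2023], Theorem 2 gives the worst-case coverage itself.

**Corollary 1.** *Fix $\beta\ge3$ and $0<\alpha<\Phi(-1)\approx0.159$. For large $k$ and every $q\le\infty$, there is a critical value $t$ with $\mathbb P\{u(Z)<0\}=\alpha$ for which*

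$$\liminf_{m\to\infty}\ \inf_{\mathcal P_\beta}\mathbb P\{\mu\le U^G\}=1-\alpha-\exp\Big\{-\frac k{2(z_\alpha^2-\kappa)}+O\big(\sqrt{k\log k}\big)\Big\}.$$

*For MRP, this $t$ is the usual Student quantile $t_{k-1,\alpha}$.*

*Proof.* By (7), $\sqrt k\int Z\,d\nu$ is centered normal with variance $1+O(1/k)$. The proof of Lemma 1(iii) shows that $|\|Z\|-1|\le\epsilon$ except with probability $k^{-10}$. So $\mathbb P\{u(Z)<0\}=\Phi(-t)+O(\epsilon)$ for $t$ near $z_\alpha>1$.

This probability is continuous in $t$ by Lemma 2. It therefore equals $\alpha$ at some $t=z_\alpha+O(\epsilon)$, which is the Student quantile when $q=1$. By Lemma 3, $\mathbb P\{U^D<\mu\}\to\alpha$ uniformly over $\mathcal P_\beta$. Now apply Theorem 2. $\square$

### 4.6 The Pooled Center

Let $U^P$ be the limit (3) computed from the $\bar G_j$ with the pooled center (4). Within a fringe batch, (4) weights the observations unequally, while $x_j^*$ minimizes their equally weighted cost. The pooled center can therefore fall below its nonoptimized counterpart.

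**Theorem 3.** *Fix $m$, $k$, a finite $q\ge2$, and $0<t<\sqrt{k-1}$. There is a sequence of linear programs in $\mathcal P_3$, of growing dimension and with independent normal costs, along which $\mathbb P\{\mu\le U^P\}\to1/2$. Each program has $\sup_x\mathbb Ef(x,\xi)^4<\infty$ and a unique optimum, which its sampled versions miss with probability exponentially small in the sample size.*

*Proof.* For $d\ge3$, let $X=\{x\in\mathbb R_+^{d+1}:x_0+\dots+x_d\le1\}$, and let $\xi_0,\dots,\xi_d$ be independent standard normal variables. Put $c_d=\sqrt{2\log d}-(\log d)^{-1/4}>0$ and

$$f(x,\xi)=x_0\Big(1+\frac{\xi_0}d\Big)+\sum_{l=1}^dx_l\Big(\frac{c_d}{\sqrt m}-\xi_l\Big).$$

The candidate $\hat x$ is the unit vector $e_0$. All expected costs are positive, so $x^*=0$ is the unique optimum and $\mu=1$. A sampled problem can miss $x^*$ only if one of the $d+1$ sample mean costs is nonpositive. The stated properties of each program follow.

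Now let $d\to\infty$. Put $M_{jl}=m^{-1/2}\sum_{i\in I_j}\xi_l^i$, and let $l(j)$ maximize $M_{jl}$ over $l\ge1$. The maximum of $d$ independent standard normal variables is $\sqrt{2\log d}+o_P((\log d)^{-1/4})$. Hence $x_j^*=e_{l(j)}$ for all $j$ with probability tending to one. Moreover, $M_{j,l(j)}-c_d\to0$ and $\bar G_j\to1$ in probability.

Let $p_i=1/|B(i)|$, let $\bar p_j$ be the average of the $p_i$ over $I_j$, and put

$$Q_{jl}=\frac1n\sum_{i\in I_j}(p_i-\bar p_j)\,\xi_l^i.$$

Substitution in (4) gives

$$\bar{\bar G}-1=\sum_{j=1}^bQ_{j,l(j)}+o_P(1).\tag{18}$$

Each $Q_{jl}$ is centered normal, with a variance $\sigma_j^2$ that does not depend on $l$ or $d$. It is independent of $M_{jl}$ because its coefficients sum to zero. Also $\sigma_1^2>0$, since $p_1=1$ and $p_m=1/q$.

We claim that the terms in (18) are asymptotically independent. This is a marked form of the asymptotic independence of normal maxima [Sibuya, 1960]. Put $E_{jl}=d\,\Phi(-M_{jl})$, which is uniform on $[0,d]$. For $j\ne j'$, the correlation $\rho$ of $M_{jl}$ and $M_{j'l}$ is less than $1$. A normal tail bound for their sum gives, for fixed $r>0$,

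$$d\,\mathbb P\{E_{jl}\le r,\ E_{j'l}\le r\}\le d^{\,1-2/(1+\rho)+o(1)}\to0.\tag{19}$$

The points $(j,E_{jl},Q_{jl})$ form a superposition of $d$ i.i.d. point processes, one for each $l$. A superposition of independent, uniformly sparse point processes has a Poisson limit if, on bounded sets, the summed probabilities of at least one point converge to a measure and those of at least two points vanish [Kallenberg, 2002, Chapter 16]. By (19), this applies here.

In the limit, the $b$ components are independent, and component $j$ has mean measure Lebesgue $\times\,N(0,\sigma_j^2)$. The variable $Q_{j,l(j)}$ is the mark of the point with the smallest $E_{jl}$. So these variables converge jointly to independent $N(0,\sigma_j^2)$ variables, as claimed.

It follows that $\bar{\bar G}-\mu\Rightarrow Q$ for a nondegenerate centered normal variable $Q$, and hence

$$U^P-\mu\Rightarrow Q+\frac{t\,|Q|}{\sqrt{k-1}}.$$

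Since $t<\sqrt{k-1}$, this limit has the sign of $Q$. $\square$

Theorem 3 is consistent with the asymptotic validity proved by Love and Bayraksan, which concerns a fixed problem. It shows that no sample size suffices for all problems meeting their assumptions. The example needs a very large dimension, and we make no claim about the size of the effect on ordinary test problems.

## 5 Numerical Values

Table 1 lists the exponent $1/(2(z_\alpha^2-\kappa))$. By Theorem 2, it is the limit of $-k^{-1}\log\delta$ for both the Student and the calibrated critical values.

| Overlap | $\kappa$ | $\alpha=0.10$ | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|---|---|
| None ($q=1$) | 1 | 0.778 | 0.293 | 0.113 |
| One half ($q=2$) | 3/4 | 0.560 | 0.256 | 0.107 |
| Three quarters ($q=4$) | 11/16 | 0.524 | 0.248 | 0.106 |
| Maximal ($q=\infty$) | 2/3 | 0.512 | 0.245 | 0.105 |

Table 1: Exponent of the worst-case coverage loss with the averaged center.

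At the 90% level, maximal overlap lowers the exponent by about one third, and most of this change has occurred at half overlap. These values are asymptotic rates. We have not made the constants in Theorem 2 explicit, so the table gives no numerical guarantee at a particular $k$.

## 6 Conclusions

We have compared batch intervals on the optimality gap with their nonoptimized counterparts, under i.i.d. sampling and a kurtosis bound on one cost difference. For the averaged center, $t>1$ and large batches, the worst-case coverage loss decays in $k$ at the exact exponential rate $1/(2(t^2-\kappa))$. Overlap therefore does affect worst-case coverage, through the same constant that governs its variance reduction, although the loss remains exponentially small. The pooled center has no such uniform guarantee once the batches overlap. Both centers use the same optimization runs, so these results favor centering OMRP at the average of the batch gaps.

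## References

G. Bayraksan and D. P. Morton. Assessing solution quality in stochastic programs. *Mathematical Programming*, 108:495–514, 2006.

P. Billingsley. *Convergence of Probability Measures*. Wiley, New York, 1968.

B. Efron. Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 64:1278–1302, 1969.

V. Guigues, A. Juditsky, and A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optimization Methods and Software*, 32, 2017. arXiv:1601.07592.

S. He and H. Lam. Higher-order coverage errors of batching methods via Edgeworth expansions on t-statistics. arXiv:2111.06859, 2021.

O. Kallenberg. *Foundations of Modern Probability*. Springer, New York, 2nd edition, 2002.

H. Lam and H. Qian. Bounding optimality gap in stochastic optimization via bagging: Statistical efficiency and stability. arXiv:1810.02905, 2018.

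M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence, 2001.

D. Love and G. Bayraksan. Overlapping batches for the assessment of solution quality in stochastic programs. *ACM Transactions on Modeling and Computer Simulation*, 25(3), 2015. We use the definitions and assumptions of the preprint version, where the pooled center is equation (8).

F. Maccheroni, M. Marinacci, A. Rustichini, and M. Taboga. Portfolio selection with monotone mean-variance preferences. *Mathematical Finance*, 19:487–521, 2009.

W. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24:47–56, 1999.

M. Meketon and B. Schmeiser. Overlapping batch means: Something for nothing? In *Proceedings of the 1984 Winter Simulation Conference*, pages 227–230, 1984.

A. RoyChowdhury and H. Lam. Enhancing statistical-computational balance in uncertainty quantification of bagging: A cheap bootstrap approach. arXiv:2610.16243, 2026.

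M. Sibuya. Bivariate extreme statistics, I. *Annals of the Institute of Statistical Mathematics*, 11:195–210, 1960.

Z. Su, R. Pasupathy, Y. Yeh, and P. W. Glynn. Overlapping batch confidence intervals on statistical functionals constructed from time series: Application to quantiles, optimization, and estimation. arXiv:2307.08609, 2023.

P. D. Welch. On the relationship between batch means, overlapping means and spectral estimation. In *Proceedings of the 1987 Winter Simulation Conference*, pages 320–323, 1987.
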